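\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Prob}{\mathsf P}
\newcommand{\E}{\mathsf E}
\newcommand{\PP}{\mathbb P}
\newcommand{\tp}{\tilde\varphi}

\title{Absence of a Zero-Speed Phase and Consistency of Drift Estimators for Equations with Random Drift Driven by Fractional Brownian Motion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the equation $dY_t=(f(Y_t)+\la)\,dt+dB_t$, where $B$ is a fractional Brownian motion with Hurst parameter $H$ and $f$ is a bounded random field with finite range of dependence. For $H\le1/2$, traps created by the sign changes of the drift can make the speed of $Y$ vanish for a whole interval of values of $\la$. We prove that for every $H>1/2$, and for disorder of any strength, this interval collapses: $Y$ escapes to $+\infty$ at a linear rate if $\la$ exceeds a critical value, and to $-\infty$ at a linear rate if $\la$ is below it. Consequently, the discrete drift estimators of Mishura, Ral'chenko, Seleznev and Shevchenko are strongly consistent for such sign-changing drifts, for all values of $\la$ except possibly one. As auxiliary results, we obtain inequalities for crossing times that hold for every bounded Lipschitz drift.
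\end{abstract}

\section*{Introduction}

Let $B$ be a fractional Brownian motion (fBm) with Hurst parameter $H$, that is, a centered continuous Gaussian process with $B_0=0$ and $\E(B_t-B_s)^2=|t-s|^{2H}$. For $H>1/2$ its increments have long memory, and
\begin{equation}\label{model}
X_t=X_0+\theta\int_0^ta(X_s)\,ds+\int_0^tb(X_s)\,dB_s
\end{equation}
is a standard non-Markov analogue of a diffusion.

The estimation of $\theta$ has a large literature; see \cite{KL,TV} and the survey \cite{ABP}. For nonlinear equations, most results need either a confining drift, which makes the solution ergodic \cite{Hairer,HNZ,LNT}, or a drift of constant sign. The second route is taken by Mishura, Ral'chenko, Seleznev and Shevchenko \cite{MRSS}. They construct two simple estimators from discrete observations and prove strong consistency when $a$ and $b$ are bounded and separated from zero. They then ask whether it would be enough for the positive values of $a/b$ to prevail, and report simulations in which the estimators break down once $a$ changes sign.

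This is a question about transport. For $b=1$, the simpler of the two estimators is a discretization of
\[
\frac{X_T-X_0}{\int_0^Ta(X_s)\,ds}=\theta\Big(1-\frac{B_T}{X_T-X_0}\Big)^{-1},
\]
so it works when the solution outruns the noise. A sign change of $a$ creates a trap, and one has to know whether the traps can stop a solution that is pushed in one direction on average. The natural setting is the equation
\begin{equation}\label{sde}
dY_t=(f(Y_t)+\la)\,dt+dB_t,
\end{equation}
where $f$ is a spatially homogeneous random field and the constant $\la$ is called the tilt.

In the Markov case the answer is classical. Solomon \cite{Solomon} and Kesten, Kozlov and Spitzer \cite{KKS} showed that a one-dimensional random walk in random environment has zero speed for a whole interval of biases; see \cite{KT} for diffusions. A trap of length $\ell$ is exponentially rare in $\ell$, but it holds the particle for an exponentially long time.

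We prove that long memory removes this phase. For every $H\in(1/2,1)$ there is a constant $\la_c$ such that, almost surely,
\[
\liminf_{t\to\infty}Y_t/t>0\quad\text{if }\la>\la_c,\qquad
\limsup_{t\to\infty}Y_t/t<0\quad\text{if }\la<\la_c .
\]
This is Theorem~\ref{main}. The field $f$ is bounded, Lipschitz, and a continuous local function of independent variables. No smallness is assumed. It follows that both estimators of \cite{MRSS} keep their consistency and their rate exponents for all tilts except possibly one. We do not treat $\la=\la_c$, and we do not prove that $Y_t/t$ converges.

The heuristic reason is that fBm can push the particle across any interval of length $\ell$ in time $\exp(C\ell^{2-2H})$, which is subexponential. The difficulty is that there is no scale function and no additive potential. So there is no explicit description of a trap and no formula for $\la_c$. Simulations even indicate that fractional noise produces a current in a periodic field of mean zero \cite{AHZ}. In place of the potential we use several inequalities for logarithms of crossing times.

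We know of no earlier rigorous result on the speed of \eqref{sde} in a sign-changing random field for $H\ne1/2$. The closest theorem is that of Conchon-Kerjan, Kious and Rodriguez \cite{CKR}, who exclude an extended zero-speed regime for a random walk on the exclusion process. There the environment is renewed in time, whereas our traps are permanent. Several of our tools come from that area. Trading long-range dependence against a small change of a parameter is the sprinkling method, as used in \cite{CKR,DGRS}. Our last renormalization step follows the pattern of \cite{BHT}, and finite-size criteria for ballisticity go back to \cite{Sznitman}. We also use Talagrand's variance inequality with the averaging device of Benjamini, Kalai and Schramm \cite{BKS}.

The paper is organized as follows. Section~\ref{sec:prelim} contains the estimates of crossing times for a fixed drift. In Section~\ref{sec:ball} we prove the main theorem. Section~\ref{sec:est} deals with the estimators. Section~\ref{sec:ex} gives examples, which show that the condition $H>1/2$ is sharp.

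\section{Preliminaries}\label{sec:prelim}

Fix $H\in(1/2,1)$ and put $\beta=2-2H\in(0,1)$. We use the Mandelbrot--Van Ness representation through a two-sided Wiener process $W$:
\begin{equation}\label{mvn}
B_t-B_s=\int_\R\int_s^tq(r-z)\,dr\,dW_z,\qquad q(x)=c_Hx^{H-3/2}\mathbf 1_{x>0},\quad c_H>0.
\end{equation}
In this section $f$ is non-random, and for some $K\ge1$
\begin{enumerate}[(A)]
\item $|f(x)|\le K$ and $|f(x)-f(y)|\le K|x-y|$ for all $x,y\in\R$.
\end{enumerate}
The letters $c,C$ denote positive constants that may change from line to line. In this section they, and the meaning of ``large'', depend only on $H$, $K$ and a bounded interval containing all the tilts under consideration.

A \emph{trajectory} with tilt $\la$ and continuous driving path $w$ is a solution of $dy_t=(f(y_t)+\la)dt+dw_t$. Unless stated otherwise $w=B$, and $\varphi^\la_{s,t}(x)$ is the position at time $t$ of the trajectory that is at $x$ at time $s$. Since $y-w$ solves an ordinary differential equation, $\varphi^\la_{s,t}(x)$ is nondecreasing in $x$, $\la$ and $f$.

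An interval $I=[x,y]$ is \emph{crossed to the right} during a time interval $J$ if some trajectory is at most $x$ at a time $s\in J$ and at least $y$ at a time $t\in J$, $t\ge s$. Define
\[
\rho_+^\la(I)=\min\big\{u\ge0:\ \Prob(I\text{ is crossed to the right during }[0,e^u])\ge1/2\big\},
\]
and define $\rho_-^\la(I)$ in the same way with crossings to the left. These numbers play the role of barrier heights. They depend only on the restriction of $f$ to $I$, are nondecreasing in $I$, and tend to infinity uniformly as $|I|\to\infty$. Moreover, $\rho_+^\la$ is nonincreasing and $\rho_-^\la$ is nondecreasing in $f+\la$. Replacing $f(x),\la,B$ by $-f(-x),-\la,-B$ exchanges right and left, so every statement below has a \emph{mirror version}.

\subsection{Approximations of fractional Brownian motion}

Two paths are \emph{$\eps$-close} on $[0,T]$ if their difference oscillates by at most $\eps$ on each interval $[j,j+1]$, where $j$ is an integer and $0\le j<T$.

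\begin{lemma}\label{comp}
Let $y$ and $z$ be trajectories with tilts $\la$ and $\mu\ge\la+2K\eps$, whose driving paths are $\eps$-close on $[0,T]$. If $z_s\ge y_s+\eps$ for some $s\in[0,T]$, then $z_t\ge y_t-\eps$ for all $t\in[s,T]$.
\end{lemma}
\begin{proof}
Let $g$ be the driving path of $z$ minus that of $y$, and let $\bar g$ interpolate $g$ linearly between integers. Then $|g-\bar g|\le\eps$ and $|\bar g'|\le\eps$. The function $\bar z=z-g+\bar g$ has the same driving path as $y$, and its drift is $f(z)+\mu+\bar g'\ge f(\bar z)+\la$. Since $\bar z_s\ge y_s$, we get $\bar z_t\ge y_t$.
\end{proof}

Let $B^R$ be defined by \eqref{mvn} with $q\mathbf 1_{(0,R]}$ in place of $q$. Its increments on time intervals at mutual distance at least $R$ are independent. The difference $B-B^R$ is the integral of a stationary Gaussian process $\psi$ with variance $CR^{-\beta}$. Jensen's inequality gives $\E\exp\{cR^\beta(\int_0^1|\psi|)^2\}\le2$, so for $T\ge1$
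\begin{equation}\label{trunc}
\Prob(B\text{ and }B^R\text{ are not $\eps$-close on }[0,T])\le4T\exp(-c\eps^2R^\beta).
\end{equation}

The second approximation is discrete. For a large integer $N$ put $n=N^2$ and
\[
\zeta_j=\sqrt N\,(W_{(j+1)/N}-W_{j/N}),\qquad
\xi_j=\chi\Big(N^{-1/2}\sum_{i=1}^nq(i/N)\,\zeta_{j-i}\Big),
\]
where $\chi$ is the projection onto $[-N/2,N/2]$. Let $\tilde B$ be a continuous path with slope $\xi_j$ on $[j/N,(j+1)/N]$.

\begin{lemma}\label{approx}
There is $C_1$, depending only on $H$, such that for large $M$ and $N=\lceil M^{C_1}\rceil$ the paths $B$ and $\tilde B$ are $M^{-2}$-close on $[0,e^{10M}]$ with probability at least $1-e^{-10M}$.
\end{lemma}
\begin{proof}
The argument of $\chi$ has variance at most $CN$, so $\chi$ changes it with probability at most $2e^{-cN}$. Without $\chi$, the path $\tilde B$ is given by \eqref{mvn} with $q(r-z)$ replaced by $q(i/N)\mathbf 1_{i\le n}$, where $i=\lfloor Nr\rfloor-\lfloor Nz\rfloor$. The two kernels differ by at most $C(e_1+e_2)(r-z)$, where
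\[
e_1(x)=q(x)\min\{1,1/(N|x|)\},\qquad e_2(x)=q(x)\mathbf 1_{x>N}.
\]
Here $\|e_1\|_{L^1}\le CN^{1/2-H}$ and $\|e_2\|_{L^2}\le CN^{H-1}$. Put $\alpha=\min(H-1/2,1-H)$. By Young's inequality, an increment of the Gaussian error over a time $h\le1$ has standard deviation at most $CN^{-\alpha}\sqrt h$. By Dudley's bound and Gaussian concentration, its oscillation on a unit interval exceeds $M^{-2}$ with probability at most $C\exp(-cM^{-4}N^{2\alpha})$. Take $C_1=3/\alpha$ and use the union bound.
\end{proof}

\subsection{Estimates for the approximating chain}

Fix a large $M$, take $N$ as in Lemma~\ref{approx}, and put $\sigma=2KM^{-2}$. Let $\tp_{i,j}$ be the flow driven by $\tilde B$ from time $i/N$ to time $j/N$. We call it the \emph{chain} and measure its time in steps. It has the following properties.
\begin{itemize}
\item It is stationary in time, and one step moves a point by at most $1$.
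\item $\tp_{i,j}(x)$ is a nondecreasing function of $x$, $\la$ and $\zeta_{i-n},\dots,\zeta_{j-2}$, and involves no other $\zeta$'s.
\item Adding $r>0$ to all the $\zeta$'s has at most the effect of adding $Nr$ to $\la$. Indeed, $N^{-1/2}\sum_{i\le n}q(i/N)\le CN^H\le N$.
\end{itemize}
Let $\tau_\pm^\la(I)$ be the least integer $T\ge1$ such that the chain crosses $I$ in the given direction during the steps $0,\dots,T$ with probability at least $1/2$. Attempts separated by $n$ steps are independent. Hence
\begin{equation}\label{repeat}
\tau_\pm^\la(I)\le4nT/p\quad\text{if such a crossing within $T$ steps has probability at least }p.
\end{equation}

The next lemma replaces the strong Markov property. ``Increasing'' refers to the variables $\zeta_i$. Recall Harris's inequality: increasing events of independent variables are nonnegatively correlated.

\begin{lemma}\label{markov}
Let $E_j,F_j$ be increasing events indexed by a finite interval of integers, and let $\Prob(F_j)\ge p$ for $j$ in a subset $\mathcal T$. Assume one of the following:
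\begin{enumerate}[(a)]
\item $E_j$ depends on $(\zeta_i)_{i<j}$, $F_j$ depends on $(\zeta_i)_{i\ge j-n}$, and $S$ is the first $j$ for which $E_j$ occurs;
\item $E_j$ depends on $(\zeta_i)_{i\ge j-n}$, $F_j$ depends on $(\zeta_i)_{i<j}$, and $S$ is the last $j$ for which $E_j$ occurs.
\end{enumerate}
Then $\Prob\big(\bigcup_jE_j\cap F_j\big)\ge(p/n)\,\Prob(S\text{ exists and lies in }\mathcal T)$.
\end{lemma}
\begin{proof}
In case (a) let $A_j=E_j\setminus\bigcup_{i\le j-n}E_i$. The removed event is determined by $(\zeta_i)_{i<j-n}$, and $F_j$ does not depend on these variables. Conditioning on them and using Harris's inequality, we get $\Prob(A_j\cap F_j)\ge p\,\Prob(A_j)$ for $j\in\mathcal T$. Further, $\{S=j\}\subset A_j\subset\{j-n<S\le j\}$, so at most $n$ of the $A_j$ occur together. Sum over $j\in\mathcal T$. In case (b) use $A_j=E_j\setminus\bigcup_{i\ge j+n}E_i$ and condition on $(\zeta_i)_{i\ge j}$.
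\end{proof}

\begin{lemma}\label{chain}
Let $T,T_1,T_2,t$ be positive integers.
\begin{enumerate}[(i)]
\item Let $x\le x'\le y'\le y$. If $\tau_+^\la[x,y']\le T_1$, $\tau_+^\la[x',y]\le T_2$ and $t\le\min(T_1,T_2,\tau_-^\la[x',y'])$, then $\tau_+^\la[x,y]\le Cn^2T_1T_2/t$.
\item Let $\mu\le\la$, $x<z<y$ and $x'<z<y'$. If $\tau_+^\la[x,z]$, $\tau_+^\la[z,y]$, $\tau_-^\mu[x',z]$ and $\tau_-^\mu[z,y']$ are at most $T$, then $\min(\tau_+^\la[x,y],\tau_-^\mu[x',y'])\le Cn^3T$.
\item There is an integer $C_0>1/\beta$, depending only on $H$, such that $\tau_+^\la(I)\,\tau_-^{\la+\sigma}(I)\ge e^{5M}$ whenever $|I|\ge M^{C_0}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Suppose that $T_1\ge T_2$. For $0\le j\le T_1$ let $E_j=\{\tp_{i,j}(x)\ge y'\text{ for some }0\le i\le j\}$. Let $F_j$ be the intersection of the increasing events
\[
\{\tp_{j,k}(y')\ge x'\text{ for all }k\in[j,j+t)\},\qquad
\{\tp_{k,l}(x')\ge y\text{ for some }k\in[j,j+t),\ l\in[k,k+T_2]\}.
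\]
The first has probability at least $1/2$. The second has probability at least $t/(4T_2)$ by stationarity, since $\{0,\dots,T_2\}$ is covered by $2T_2/t$ blocks of $t$ steps. So $\Prob(F_j)\ge t/(8T_2)$. On $E_j\cap F_j$ the interval $[x,y]$ is crossed to the right within $3T_1$ steps. Apply Lemma~\ref{markov}(a) and \eqref{repeat}.

If $T_2>T_1$, let $E_j=\{\tp_{j,l}(x')\ge y\text{ for some }j\le l\le T_2\}$ for $0\le j\le T_2$. Let $F_j$ be the intersection of
\[
\{\tp_{k,j}(y')\ge x'\text{ for all }k\in(j-t,j]\},\qquad
\{\tp_{i,k}(x)\ge y'\text{ for some }k\in(j-t,j],\ i\in[k-T_1,k]\},
\]
and argue in the same way with Lemma~\ref{markov}(b).

(ii) For each $j$, either $\Prob(\tp^\la_{0,j}(z)\ge z)\ge1/2$ or $\Prob(\tp^\mu_{0,j}(z)\le z)\ge1/2$. By symmetry we may assume that the first inequality holds on a set $\mathcal T\subset\{T,\dots,2T-1\}$ with at least $T/2$ elements. We now work at tilt $\la$. Let $S$ be the last $j\in[0,T]$ such that $\tp_{j,l}(z)\ge y$ for some $l\in[j,T]$. It exists with probability at least $1/2$. Hence $\sum_{s=0}^{2T-1}\Prob(S+s\in\mathcal T)\ge T/4$, and $\Prob(S+s\in\mathcal T)\ge1/8$ for some $s<2T$.

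Apply Lemma~\ref{markov}(b) for $s\le j\le s+T$ to
\[
E_j=\{\tp_{j,l}(z)\ge y\text{ for some }l\in[j,s+T]\},\qquad F_j=\{\tp_{0,j}(z)\ge z\}.
\]
It shows that the chain started from $z$ at a given step reaches $[y,\infty)$ within $3T$ steps with probability at least $1/(16n)$. Now take this event, with starting step $j$, as $F_j$ in Lemma~\ref{markov}(a), and take $E_j=\{\tp_{i,j}(x)\ge z\text{ for some }0\le i\le j\}$, $0\le j\le T$. We find that $[x,y]$ is crossed to the right within $4T$ steps with probability at least $1/(32n^2)$. Apply \eqref{repeat}.

(iii) We may take $I=[0,\ell]$ and assume that both crossing times are finite. Let $h(x)$ be the probability that the chain with tilt $\la$, started from $x$, enters $[\ell,\infty)$ before $(-\infty,0]$. This function is nondecreasing. Start the chain from $\ell-1$, stop it when it leaves $(0,\ell)$, and call its position $x_j$. Let $Z_j$ be the conditional probability of exit to the right given $(\zeta_i)_{i<j}$. It is defined for all values of these variables, by integrating out the others. In $n$ steps the chain moves by at most $n$, and the flow after step $j+n$ is independent of $(\zeta_i)_{i<j}$. Therefore
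\begin{equation}\label{sandwich}
h(x_j-n)\le Z_j\le h(x_j+n).
\end{equation}
Put $r=\sigma/N$ and $m=\lfloor(\ell-1-n)/(2n)\rfloor$, and define the concave function
\[
\Psi(z)=\int_0^z(1+r/2)^{-\#\{1\le k\le m:\ h(2nk)\le y\}}\,dy .
\]
We claim that $\Psi(Z_j)$ is a submartingale under the measure $\Prob'$ that gives all the $\zeta_i$ mean $r$.

Fix $(\zeta_i)_{i<j}$. This fixes $x_{j+1}$. We have $Z_{j+1}=F(\zeta_j)$ with $F$ nondecreasing, and $Z_j=\E F(\zeta)$ with $\zeta$ standard normal. By \eqref{sandwich}, $F$ takes values in an interval whose interior contains $h(2nk)$ for at most one $k$. On this interior, $s\le\Psi'\le(1+r/2)s$ for some $s>0$. Hence
\begin{equation}\label{loss}
\Psi(Z_j)-\E\Psi(F(\zeta))\le\tfrac{rs}2\,\E(F(\zeta)-Z_j)^+ .
\end{equation}
Let $p(y)=\Prob(F(\zeta)>y)$. The normal distribution function satisfies $\Phi'\ge\Phi(1-\Phi)$, so the shift by $r$ multiplies the odds $p/(1-p)$ by at least $e^r$. This gives $\Prob(F(\zeta+r)>y)\ge p+\frac r2p(1-p)$. With $\zeta'$ an independent copy of $\zeta$, it follows that
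\[
\E\Psi(F(\zeta+r))-\E\Psi(F(\zeta))\ge\tfrac{rs}2\int p(1-p)\,dy=\tfrac{rs}2\,\E(F(\zeta)-F(\zeta'))^+ .
\]
By Jensen's inequality this is at least the right-hand side of \eqref{loss}. The claim is proved.

The nonnegative $\Prob'$-supermartingale $\Psi(1)-\Psi(Z_j)$ starts at a value at most $(1+r/2)^{-m}$, since $Z_0\ge h(2nm)$. After an exit to the left it equals $\Psi(1)$, and $\Psi(1)\ge h(2n)\ge h(1)$. Let $h^*$ be the $\Prob$-probability of exit to the left from $\ell-1$ at tilt $\la+\sigma$. It is at most the $\Prob'$-probability of the same event at tilt $\la$. Thus
\[
h(1)\,h^*\le(1+r/2)^{-m}.
\]
Considering the last visit to $(-\infty,0]$ in a right crossing and using the union bound, we get $1/2\le\tau_+^\la(I)\,h(1)$. In the same way $1/2\le\tau_-^{\la+\sigma}(I)\,h^*$. So the product of the two times is at least $(1+r/2)^m/4$. This exceeds $e^{5M}$ when $\ell\ge M^{3C_1+4}$.
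\end{proof}

\subsection{Estimates for crossing times of the solution}

We now return to the equation driven by $B$.

\begin{lemma}\label{transfer}
Let $M$ be large and let $I$ be any interval.
\begin{enumerate}[(i)]
\item Let $1\le T\le e^M$ and $p\ge e^{-M}$. If at tilt $\la$ the interval $I$ is crossed to the right during $[0,T]$ with probability at least $p$, then $\tau_+^{\la+\sigma}(I)\le M^CT/p$.
\item If $\tau_+^\la(I)\le T\le e^{5M}$, then at tilt $\la+\sigma$ the interval $I$ is crossed to the right during $[0,M^CT]$ with probability at least $1-e^{-M}$.
\end{enumerate}
\end{lemma}
\begin{proof}
By Lemma~\ref{approx}, $\tilde B_1-\tilde B_0$ exceeds any given constant with probability bounded below. So \eqref{repeat} gives $\tau_+\le M^C$ for intervals of length at most $4$. By Lemma~\ref{chain}(i) with $x'=y'$ and $t=1$, extending an interval by at most $2$ at each end multiplies $\tau_+$ by at most $M^C$.

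In (i) we may thus assume $|I|>4$. By Lemmas~\ref{comp} and~\ref{approx}, with probability at least $p/2$ the chain with tilt $\la+\sigma$ crosses $I$, shortened by $2$ at each end, within $\lceil NT\rceil$ steps. Use \eqref{repeat} and extend the interval. For (ii), extend $I$ by $1$ at each end, make $\lceil2M\rceil$ independent attempts to cross it, and apply Lemmas~\ref{comp} and~\ref{approx}.
\end{proof}

\begin{corollary}\label{amp}
Let $M$ be large, $0\le u\le M$ and $1\le T\le e^M$.
\begin{enumerate}[(i)]
\item If $\rho_+^\la(I)\le u$, then at tilt $\la+1/M$ the interval $I$ is crossed to the right during $[0,M^Ce^u]$ with probability at least $1-e^{-M}$.
\item If $\rho_-^\la(I)\ge u$, then at tilt $\la+1/M$ the interval $I$ is crossed to the left during $[0,T]$ with probability at most $M^CTe^{-u}$.
\end{enumerate}
Moreover,
\begin{equation}\label{apriori}
\rho_\pm^\la(I)\le C|I|^\beta\quad\text{whenever }|I|\ge1 .
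\end{equation}
\end{corollary}
\begin{proof}
Combine the two parts of Lemma~\ref{transfer}. A right crossing with probability $p\ge e^{-M}$ in time $T$ yields, at a tilt larger by $2\sigma\le1/M$, a right crossing with probability at least $1-e^{-M}$ in time $M^CT/p$. This gives (i). By the mirror version, the probability $p$ in (ii) satisfies $p<e^{-M}$ or $e^u\le M^CT/p$, which gives (ii).

Finally, let $\ell=|I|$. At tilt $\la-1$, the interval $I$ is crossed to the right during $[0,\ell]$ if $B_\ell\ge C\ell$. This event has probability at least $\exp(-C\ell^\beta)$. Apply the same argument with $M$ a large multiple of $\ell$.
\end{proof}

The following theorem is our substitute for the potential of a diffusion.

\begin{theorem}\label{ineq}
For large $M$ the following statements hold.
\begin{enumerate}[(i)]
\item Let $x\le x'\le y'\le y$, $\rho_+^\la[x,y']\le u_1\le M$, $\rho_+^\la[x',y]\le u_2\le M$ and $0\le v\le\min(u_1,u_2,\rho_-^\la[x',y'])$. Then
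\[
\rho_+^{\la+1/M}[x,y]\le u_1+u_2-v+C\log M.
\]
\item Let $\mu\le\la$, $x<z<y$ and $x'<z<y'$. If $\rho_+^\la[x,z]$, $\rho_+^\la[z,y]$, $\rho_-^\mu[x',z]$ and $\rho_-^\mu[z,y']$ are at most $u\le M$, then
\[
\min\big(\rho_+^{\la+1/M}[x,y],\ \rho_-^{\mu-1/M}[x',y']\big)\le u+C\log M.
\]
\item If $|I|\ge M^{C_0}$ and $\rho_+^\la(I)\le M$, then $\rho_-^{\la+1/M}(I)>M$.
\end{enumerate}
\end{theorem}
\begin{proof}
Note that $3\sigma\le1/M$. For $u\le M$, Lemma~\ref{transfer}(i) shows that $\rho_+^\la(I)\le u$ implies $\tau_+^{\la+\sigma}(I)\le M^Ce^u$. The mirror version of Lemma~\ref{transfer}(ii) shows that $\rho_-^\la(I)\ge u$ implies $\tau_-^{\la+\sigma}(I)\ge M^{-C}e^u$. To get (i) and (ii), pass to the chain by these implications and their mirror versions, apply Lemma~\ref{chain}, and return by Lemma~\ref{transfer}(ii). If (iii) failed, both $\tau_+^{\la+\sigma}(I)$ and $\tau_-^{\la+2\sigma}(I)$ would be at most $e^{2M}$, contrary to Lemma~\ref{chain}(iii).
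\end{proof}

We need two more estimates. The first says that barriers to the right do not add up when strong barriers to the left lie between them.

\begin{lemma}\label{ratchet}
Let $u$ be large, $2\le m\le e^u$ and $x_0<\dots<x_m$. If $\rho_-^\la[x_i,x_{i+1}]\ge5u$ and $\rho_+^\la[x_i,x_{i+2}]\le u$ for all admissible $i$, then
\[
\rho_+^{\la+1/u}[x_0,x_m]\le u+\log m+C\log u.
\]
\end{lemma}
\begin{proof}
Use Corollary~\ref{amp} with $M=5u$, and put $T=M^Ce^u$. Outside an event of probability at most $me^{-5u}+m^2M^CTe^{-5u}<1/2$, each $[x_i,x_{i+2}]$ is crossed to the right during $[iT,(i+1)T]$, and no $[x_i,x_{i+1}]$ is crossed to the left during $[0,mT]$. Then a trajectory that reaches $x_{i+1}$ by time $iT$ remains above $x_i$. By monotonicity it reaches $x_{i+2}$ by time $(i+1)T$. So the trajectory that makes the first crossing reaches $x_m$ by time $mT$.
\end{proof}

The second says that barriers to the left do add up, as long as their sum is below the cost of one large fluctuation of the noise.

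\begin{lemma}\label{super}
For each integer $m\ge2$ there is $\gamma_m\in(0,1)$ such that the following holds for $\ell\ge\ell_0(m)$. Let $0<\delta\le1$ and $\log^2\ell\le u\le\gamma_m\delta^2\ell^\beta$. Let $I_1,\dots,I_m\subset I$ be intervals at distance at least $\ell$ from each other and from the ends of $I$. If $\rho_+^\la(I)\le u/20$ and $\rho_-^\la(I_i)\ge u$ for all $i$, then $\rho_-^{\la+\delta}(I)\ge mu/2$.
\end{lemma}
\begin{proof}
Put $M=\ell$, $T=\lceil e^{u/10}\rceil$, $\eps=\delta/(6K)$ and $R=c\ell$ with $c$ small. Note that $\delta\ge3/M$. Consider the following events at tilt $\la+\delta$:
\begin{itemize}
\item $I$ is crossed to the right during $[1,T]$;
\item during $[0,T]$, no trajectory moves by $\ell-2$ in time at most $R+2$;
\item $B$ and $B^R$ are $\eps$-close on $[0,T]$.
\end{itemize}
They fail with probability at most $e^{-\ell}$, $CT\exp(-c\ell^\beta)$ and $4T\exp(-c\delta^2\ell^\beta)$, by Corollary~\ref{amp}(i), Gaussian concentration and \eqref{trunc} respectively. If $\gamma_m$ is small, each bound is at most $e^{-2mu}$.

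A \emph{descent} is a piece of trajectory that goes from the right end of $I$ to the left end and stays in the interior in between. Let $p$ be the probability that a descent at tilt $\la+\delta$ begins during $[0,1]$. Suppose that this happens and that the three events occur. By the first event and monotonicity, the descent ends by time $T$. By the second, there are time intervals $J_i\subset[0,T]$, with integer ends and at mutual distance at least $R$, such that the $1$-neighborhood of $I_i$ is crossed to the left during $J_i$. By the third event and Lemma~\ref{comp}, the following event $A_i$ occurs: a trajectory driven by $B^R$ with tilt $\la+2\delta/3$ crosses the $1/2$-neighborhood of $I_i$ to the left during $J_i$.

For fixed $J_1,\dots,J_m$ the events $A_i$ are independent. Another use of Lemma~\ref{comp}, together with Corollary~\ref{amp}(ii), gives
\[
\Prob(A_i)\le M^CTe^{-u}+e^{-2mu}\le e^{-0.8u}.
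\]
Hence $p\le3e^{-2mu}+(T+1)^{2m}e^{-0.8mu}\le e^{-0.55mu}$. Every left crossing contains a descent. So a left crossing during $[0,e^{mu/2}]$ has probability at most $2e^{mu/2}p<1/2$.
\end{proof}

\section{Ballisticity in a random environment}\label{sec:ball}

Now let $f$ be random and independent of $B$. We assume that (A) holds for every realization, and that
\begin{enumerate}[(A)]\setcounter{enumi}{1}
\item $f(k+x)=G(x,\omega_{k+1},\dots,\omega_{k+d})$ for $k\in\Z$ and $x\in[0,1]$, where the $\omega_k$ are independent standard normal variables and $G$ is uniformly continuous on $[0,1]\times\R^d$.
\end{enumerate}
The normal law is only a parametrization. For example, (B) covers $f(x)=\sum_k\eta_kg(x-k)$, where $g$ is Lipschitz with compact support and the $\eta_k$ are i.i.d.\ with a law whose support is a bounded interval. It also covers non-random $1$-periodic functions. Both conditions are preserved by the mirror symmetry. We write $\PP$ for the law of $f$ and $\mathbf P=\PP\otimes\Prob$.

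\begin{theorem}\label{main}
Let $H\in(1/2,1)$, and let (A) and (B) hold. There is a non-random $\la_c\in[-K,K]$ with the following property. For each $\la>\la_c$ there is a constant $V>0$ such that, $\mathbf P$-almost surely, every solution of \eqref{sde} satisfies
\begin{equation}\label{ball}
\min_{0\le s\le s'\le t}\big(Y_{s'}-Y_s-V(s'-s)\big)=o(t),\qquad t\to\infty.
\end{equation}
In particular, $\liminf_{t\to\infty}Y_t/t\ge V$. For each $\la<\la_c$ the same holds with $-Y$ in place of $Y$.
\end{theorem}

The proof occupies this section. We first show that the barriers in one of the two directions have exponential tails. Then we show that exponential tails improve to superexponential ones, and finally we deduce linear growth. Constants may now also depend on the law of $f$ and on tilts that have been fixed.

\subsection{A criterion for exponential tails}

Write $\rho_\pm^\la(\ell)=\rho_\pm^\la[0,\lceil\ell\rceil]$. All intervals in this section have integer ends. The restrictions of $f$ to intervals at mutual distance at least $d$ are independent. So, for $\ell\ge d+1$ and integer $j\ge0$,
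\begin{equation}\label{indep}
\PP(\rho_\pm^\la(L)\le u)\le\PP(\rho_\pm^\la(\ell)\le u)^j\quad\text{if }L\ge2j\ell.
\end{equation}
Next, for large $u$ and all $L$,
\begin{equation}\label{split}
\PP\big(\rho_+^{\la+1/u}(L)>2u+C\log u\big)\le\PP\big(\rho_+^\la(L)>u\big)^2 .
\end{equation}
Indeed, let $L$ be an integer, and let $x$ be the least positive integer with $\rho_+^\la[0,x]>u$. Apply Theorem~\ref{ineq}(i) twice, with $v=0$ and $M=2u$, to the intervals $[0,x-1]$, $[x-1,x+d]$ and $[x+d,x+d+L]$. It shows that the event on the left of \eqref{split} requires both $x\le L$ and $\rho_+^\la[x+d,x+d+L]>u$. Given the value of $x$, the latter event has probability $\PP(\rho_+^\la(L)>u)$.

Put $D=C_0+1$ and
\[
Q(u,\la)=\PP\big(\rho_+^\la(u^D)>u\big),\qquad
\kappa_+(\la)=\liminf_{u\to\infty}\frac{-\log Q(u,\la)}u\in[0,\infty].
\]
The function $\kappa_+$ is nondecreasing. Define $\kappa_-$ in the same way from $\rho_-$. For large $u$ and $2\le L\le e^u$ we have
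\begin{equation}\label{local}
\PP\big(\rho_+^{\la+2/u}(L)>u+\log L+C\log u\big)\le L\,Q(u,\la).
\end{equation}
To see this, cover $[0,\lceil L\rceil]$ by at least $2$ and at most $L$ consecutive blocks of length $\lceil(5u)^{C_0}\rceil$. Outside an event of probability $LQ(u,\la)$, each union of two adjacent blocks has $\rho_+^\la\le u$. Then each block has $\rho_-^{\la+1/u}>5u$ by Theorem~\ref{ineq}(iii), and Lemma~\ref{ratchet} applies.

In particular, if $\mu>\la$, $\kappa<\kappa_+(\la)$ and $A>0$ are fixed, then
\begin{equation}\label{tail}
\PP\big(\rho_+^\mu(u^A)>u\big)\le e^{-\kappa u}\quad\text{for large }u.
\end{equation}

\begin{lemma}\label{criterion}
If $Q(u,\la)\le u^{-3D}$ for some arbitrarily large values of $u$, then $\kappa_+(\mu)>0$ for every $\mu>\la$.
\end{lemma}
\begin{proof}
Apply \eqref{local} with $L=(3u)^D$, and then \eqref{split}. For large $u$ this gives
\[
Q(2u+C\log u,\la+3/u)\le\big((3u)^DQ(u,\la)\big)^2 .
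\]
Take a large $u_0$ satisfying the assumption. Put $\la_0=\la$, $u_{j+1}=2u_j+C\log u_j$ and $\la_{j+1}=\la_j+3/u_j$. Then $2^ju_0\le u_j\le C2^ju_0$ and $\la_j\le\la+6/u_0$. The numbers $z_j=(9u_j)^{2D}Q(u_j,\la_j)$ satisfy $z_0\le1/2$ and $z_{j+1}\le z_j^2$. For $2u_j\le u\le2u_{j+1}$, estimate \eqref{local} now yields $Q(u,\mu)\le u^DQ(u_j,\la_j)\le u^D2^{-2^j}$.
\end{proof}

\subsection{Existence of a preferred direction}

We use Talagrand's inequality for the standard Gaussian measure \cite[Corollary~3]{CEL}. For a Lipschitz function $F$ of finitely many $\omega_k$, with an absolute constant $C$,
\begin{equation}\label{tal}
\operatorname{Var}F\le C\sum_k\frac{\|\partial_kF\|_2^2}{1+\log(\|\partial_kF\|_2/\|\partial_kF\|_1)} .
\end{equation}

\begin{lemma}\label{threshold}
Fix $\delta>0$. For large integers $\ell$, uniformly in $u$ and $\la$,
\[
\PP(\rho_+^\la(\ell)\le u)\ge1/3\quad\text{implies}\quad\PP(\rho_+^{\la+\delta}(0.9\ell)\le u)\ge0.99 .
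\]
\end{lemma}
\begin{proof}
Convolving $G$ in the variables $\omega$ with a narrow Gaussian density preserves (A) and (B), and changes $f$ uniformly by at most $\delta/4$. By monotonicity, and after halving $\delta$, we may therefore assume that $G$ is Lipschitz in $\omega$.

Let $\Lambda(I)=\inf\{\mu\in[\la,\la+\delta]:\rho_+^\mu(I)\le u\}$, with $\inf\emptyset=\la+\delta$. Since $\rho_+^\mu$ is a monotone function of $f+\mu$, the number $\Lambda(I)$ is $1$-Lipschitz in $f$ for the supremum norm. So it is Lipschitz in $\omega$ for the maximum norm, and $\sum_k|\partial_k\Lambda(I)|\le C$ almost everywhere.

Put $w=\lfloor\ell/30\rfloor$ and $\bar\Lambda=w^{-1}\sum_{i=1}^w\Lambda[i,i+\ell-w]$. Then
\[
\Lambda[w,\ell-w]\le\bar\Lambda\le\Lambda[0,\ell].
\]
The numbers $a_k=\|\partial_k\bar\Lambda\|_1$ satisfy $\sum_ka_k\le C$ and $\|\partial_k\bar\Lambda\|_2^2\le Ca_k$. By stationarity, $a_k\le C/w$. The function $x^2/(1+\log(x/a_k))$ increases for $x\ge a_k$, so \eqref{tal} gives $\operatorname{Var}\bar\Lambda\le C/\log w$. By assumption, $\bar\Lambda=\la$ with probability at least $1/3$. By Chebyshev's inequality, $\bar\Lambda<\la+\delta$ with probability at least $0.99$ for large $\ell$. On this event $\rho_+^{\la+\delta}[w,\ell-w]\le u$.
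\end{proof}

\begin{proposition}\label{direction}
For all $\la\in\R$ and $\delta>0$, at least one of $\kappa_+(\la+\delta)$ and $\kappa_-(\la-\delta)$ is positive.
\end{proposition}
\begin{proof}
Suppose that $\kappa_+(\la+3\delta)=\kappa_-(\la-3\delta)=0$ for some $\delta>0$. Let $L_\pm(u,\mu)$ be the largest integer $\ell$ with $\PP(\rho_\pm^\mu(\ell)\le u)\ge1/3$. By \eqref{apriori} it tends to infinity with $u$. By Lemma~\ref{criterion}, $Q(u,\la+2\delta)>u^{-3D}$ for all large $u$. Together with \eqref{indep} and the mirror argument, this gives
\begin{equation}\label{poly}
L_+(u,\la+2\delta)\le u^{5D},\qquad L_-(u,\la-2\delta)\le u^{5D}\qquad\text{for large }u.
\end{equation}

\emph{Step 1: a small tilt gains an unbounded factor.} Fix $\eps>0$ and $\mu_-\le\mu_+$, and put $\ell_\pm=\lceil0.9L_\pm(u,\mu_\pm)\rceil$. Let $u$ be large. By Lemma~\ref{threshold} and its mirror version, the following holds with probability at least $0.96$: both halves of $[-\ell_+,\ell_+]$ have $\rho_+^{\mu_++\eps/2}\le u$, and both halves of $[-\ell_-,\ell_-]$ have $\rho_-^{\mu_--\eps/2}\le u$. So one of the two alternatives in Theorem~\ref{ineq}(ii), with $M=u$, has probability at least $0.48$. Hence
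\[
L_+(u+C\log u,\mu_++\eps)\,L_-(u+C\log u,\mu_--\eps)\ge1.8\,L_+(u,\mu_+)\,L_-(u,\mu_-).
\]
Iterate this $k$ times with $\eps=\delta/k$, starting from $\mu_\pm=\la$. Since $k$ is arbitrary,
\begin{equation}\label{gain}
\frac{L_+(2u,\la+\delta)}{L_-(u,\la)}\cdot\frac{L_-(2u,\la-\delta)}{L_+(u,\la)}\to\infty,\qquad u\to\infty.
\end{equation}

\emph{Step 2: choice of scale.} By \eqref{poly}, the sequence $u^{-11D}L_+(u,\la)L_-(u,\la)$, with $u$ an integer, tends to zero. So infinitely many of its terms are at least as large as all later ones. For such $u$, since $L_\pm$ are nondecreasing in $u$,
\begin{equation}\label{doubling}
L_\pm(tu,\la)\le t^{11D}L_\pm(u,\la),\qquad t=1,2,\dots
\end{equation}
One of the two ratios in \eqref{gain} is unbounded along these values of $u$. By symmetry assume that it is the first. Fix $u$ satisfying \eqref{doubling} for which both $u$ and this ratio are large.

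\emph{Step 3: the gain grows by itself.} Put $u_j=2\cdot3^ju$, $\mu_0=\la+\delta$ and $\mu_{j+1}=\mu_j+2/u_j$, so that $\mu_j\le\la+2\delta$. Put
\[
\ell_j=4(30\cdot3^j)^{11D}L_-(u,\la)\ge4L_-(15u_j,\la),\qquad x_j=L_+(u_j,\mu_j)/\ell_j .
\]
Then $x_0$ is as large as we wish, and $x_j\le u_j^{5D}$ by \eqref{poly}. Suppose that $x_j$ is large, and let $s=\lfloor\sqrt{x_j}\rfloor\ell_j$. By \eqref{indep} and the definition of $L_\pm$,
\[
\PP(\rho_-^\la(s)\le15u_j)\le3^{-\lfloor\sqrt{x_j}\rfloor},\qquad
\PP(\rho_+^{\mu_j}(2s)>u_j)\le C/\sqrt{x_j}.
\]
By \eqref{split}, $\PP(\rho_+^{\mu_j+1/u_j}(2s)>2.5u_j)\le C/x_j$. So, with probability at least $1/3$, a row of $m=\lceil x_j^{3/4}\rceil$ blocks of length $s$ satisfies the assumptions of Lemma~\ref{ratchet} at level $2.5u_j$ and tilt $\mu_j+1/u_j$. Since $\log m\le C\log u_j$, that lemma gives $\rho_+^{\mu_{j+1}}(ms)\le3u_j=u_{j+1}$. Thus
\[
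x_{j+1}\ge ms/\ell_{j+1}\ge\tfrac12\,3^{-11D}x_j^{5/4}\ge x_j^{9/8}.
\]
So $x_j$ grows doubly exponentially, which contradicts $x_j\le u_j^{5D}$.
\end{proof}

\subsection{Absence of deep traps}

For Brownian noise, the zero-speed phase is the range of tilts in which the barrier heights have an exponential tail with a small exponent. We now use $\beta<1$ to exclude any finite positive exponent. First we show that typical intervals resist the backward motion with the largest order of strength allowed by \eqref{apriori}.

\begin{lemma}\label{sharp}
If $\kappa_+(\la)>0$ and $\mu>\la$, there are $c_1,c_2>0$ such that
\[
\PP\big(\rho_-^\mu(g)<c_1g^\beta\big)\le\exp(-c_2g^\beta)\quad\text{for large }g.
\]
\end{lemma}
\begin{proof}
Since $\beta<1$, we can fix an integer $m$ such that $A=5m$ satisfies $m\ge8A^\beta$. It is enough to consider $g$ that are powers of $A$. For a small $c_1>0$ put $g_j=gA^{-j}$ and $u_j=c_1g^\beta(2/m)^j$. Then
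\begin{equation}\label{scales}
u_j\le c_14^{-j}g_j^\beta .
\end{equation}
Since $C_0\beta>1$, the ratio $g_j/u_j^{C_0}$ grows geometrically in $j$, and its value at $j=0$ tends to zero as $g\to\infty$. Let $J$ be the first index at which it is at least $1$. Then $J\to\infty$, and $g_j\le Cu_j^{C_0}$ for $j\le J$. By \eqref{scales}, $4^J\le Cu_J^{C_0\beta-1}$. So all the $u_j$ and $g_j$ with $j\le J$ are large, and $u_j\ge\log^2g_j$.

Let $\nu=(\la+\mu)/2$. By \eqref{tail}, there is $\kappa>0$ such that
\[
\PP\big(\rho_+^\nu(Ag_j)>u_j/20\big)\le e^{-\kappa u_j},\qquad j\le J.
\]
Put $\mu_J=\nu+1/u_J$ and $\mu_{j-1}=\mu_j+2^{-j}(c_1/\gamma_m)^{1/2}$. We choose $c_1\le\gamma_m$ so small that $\mu_0\le\mu$ for large $g$. Let $p_j=\PP(\rho_-^{\mu_j}(g_j)<u_j)$. By Theorem~\ref{ineq}(iii), $p_J\le e^{-\kappa u_J}$.

An interval of length $g_{j-1}$ contains $2m$ intervals of length $g_j$ at distance at least $g_j$ from each other and from its ends. Suppose that at least $m$ of them have $\rho_-^{\mu_j}\ge u_j$, and that the whole interval has $\rho_+^\nu\le u_j/20$. By \eqref{scales}, Lemma~\ref{super} applies with $\delta=\mu_{j-1}-\mu_j$, and the whole interval has $\rho_-^{\mu_{j-1}}\ge mu_j/2=u_{j-1}$. Therefore
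\[
p_{j-1}\le4^mp_j^m+e^{-\kappa u_j}.
\]
If $p_j\le e^{-\kappa u_j/m}$, the right-hand side is at most $e^{-\kappa u_j/2}=e^{-\kappa u_{j-1}/m}$. By induction, $p_0\le e^{-\kappa u_0/m}$.
\end{proof}

\begin{proposition}\label{notraps}
If $\kappa_+(\la)>0$, then $\kappa_+(\mu)=\infty$ for every $\mu>\la$.
\end{proposition}
\begin{proof}
The idea is that a barrier of height $u$ has length at least $cu^{1/\beta}\gg u$. At an exponential cost of order $u$, the environment cannot be atypical on all of it. A typical piece lowers the barrier by a fixed fraction of $u$, and the other pieces must make up for this.

Suppose that $\kappa_+(\mu)<\infty$. Choose a continuity point $\nu\in(\la,\mu)$ of the monotone function $\kappa_+$, and put $\kappa=\kappa_+(\nu)\in(0,\infty)$. Let $u\to\infty$ and $L=\lceil u^D\rceil$. By continuity and \eqref{tail},
\begin{equation}\label{uniftail}
\PP(\rho_+^\nu(L)\ge w)\le e^{-\kappa w+o(u)}\quad\text{uniformly in }0\le w\le2u .
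\end{equation}
(For $w\le\sqrt u$ the bound is trivial.)

For $\eps>0$ put $g=\lceil\eps u^{1/\beta}\rceil$ and $v=c_1g^\beta$, where $c_1$ is given by Lemma~\ref{sharp} at tilt $\nu$. Call an interval of length $g$ a \emph{gate} if it has $\rho_-^\nu\ge v$ and $\rho_+^\nu\le v/2$. By Lemma~\ref{sharp} and \eqref{tail}, a given interval fails to be a gate with probability at most $\exp(-c_3g^\beta)$, where $c_3$ does not depend on $\eps$.

By \eqref{apriori}, fix $\gamma>0$ such that all intervals of length at most $2\gamma u^{1/\beta}$ have $\rho_+^\nu\le u/10$. For small $\eps$, an interval of length $\lfloor\gamma u^{1/\beta}\rfloor$ contains at least $\gamma/(3\eps)$ intervals of length $g$ with independent environments. So it contains no gate with probability at most $\exp(-c_3\gamma\eps^{\beta-1}u/3)$. Since $\beta<1$, we can fix $\eps$ so small that this is at most $e^{-3\kappa u}$ and that $v\le u/10$. Outside an event of probability $e^{-2\kappa u}$, there is then a gate in $[x,x+\gamma u^{1/\beta}]$ for each $x=1,\dots,L$.

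Fix $\nu'>\nu$. Suppose that these gates exist and that $\rho_+^{\nu'}(L)>u$. Let $x\le L$ be the least positive integer with $\rho_+^\nu[0,x]>u/3$, and let $[y,z]$ be a gate in $[x,x+\gamma u^{1/\beta}]$. We use Theorem~\ref{ineq}(i) with $M=u$. Applied to $[0,x-1]$ and $[x-1,z]$, it gives $\rho_+^{\nu+1/u}[0,z]\le u/2$. In particular $z<L$. Put
\[
u_1=\min(\rho_+^\nu[0,z],u/2),\qquad u_2=\rho_+^\nu[z+d,z+d+L].
\]
Then $u_1\ge u/3$ and $\rho_+^{\nu+1/u}[0,z]\le u_1$. We claim that
\begin{equation}\label{excess}
u_1+u_2\ge u+v/3 .
\end{equation}
This is clear if $u_2\ge0.8u$. Otherwise, two more applications of Theorem~\ref{ineq}(i) without overlap give
\[
\rho_+^{\nu+2/u}[y,z+d+L]\le u_3:=u_2+v/2+C\log u\le0.9u.
\]
Now apply it to $[0,z]$ and $[y,z+d+L]$, which overlap in the gate. We obtain
\[
u<u_1+u_3-\min(v,u_3)+C\log u .
\]
Since $u_1\le u/2$, the minimum must be $v$, and \eqref{excess} follows.

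For each fixed $z$, the variables $u_1$ and $u_2$ are independent and satisfy the tail bound \eqref{uniftail}. Summing over $z<L$ and over the integer part of $u_1$, we get
\[
Q(u,\nu')\le e^{-2\kappa u}+e^{-\kappa(u+v/3)+o(u)}.
\]
Thus $\kappa_+(\nu')\ge(1+c_1\eps^\beta/3)\,\kappa$ for every $\nu'>\nu$, with $c_1$ and $\eps$ independent of $\nu'$. This contradicts the continuity at $\nu$.
\end{proof}

\subsection{Linear growth}

\begin{proposition}\label{linear}
If $\kappa_+(\la)=\infty$, then at every tilt $\la'>\la$ there is $V>0$ for which \eqref{ball} holds almost surely.
\end{proposition}
\begin{proof}
Fix $\mu_0\in(\la,\la')$. We call a probability negligible if it decays faster than every power of the current scale.

\emph{Step 1: the probability $\mathbf P(\varphi^{\mu_0}_{0,\ell^4}(0)<\ell)$ is negligible as $\ell\to\infty$.} Let $\nu=(\la+\mu_0)/2$. By \eqref{local} with $L=3\ell$ and $u=\log L$, we have $\rho_+^\nu[-\ell,2\ell]\le3\log\ell$ outside an event of negligible probability. Put $M=\log^2\ell$. By Theorem~\ref{ineq}(iii), both $[-\ell,0]$ and $[\ell,2\ell]$ then have $\rho_-^{\nu+1/M}>M$. Apply Corollary~\ref{amp} at tilt $\mu_0$. Up to a negligible probability, during $[0,\ell^4]$ the interval $[-\ell,2\ell]$ is crossed to the right, and neither of the two smaller intervals is crossed to the left. So the trajectory from $0$ stays above $-\ell$, reaches $2\ell$ by monotonicity, and then stays above $\ell$.

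\emph{Step 2: renormalization.} For integers $T,\ell$ with $T^{1/4}\le\ell\le T$, let $\mathcal H(T,\ell,\mu)$ be the statement
\[
\mathbf P\big(\varphi^\mu_{0,T}(0)<\ell\big)\le T^{-60}.
\]
We show that, for large $T$ and $\mu\in[\mu_0,\la']$, it implies $\mathcal H(T',\ell',\mu+2\delta)$, where
\[
T'=T^{11}+13T^8,\qquad\ell'=T^{10}(\ell-4),\qquad\delta=T^{-\beta/4}.
\]
Take $R=T$. For $(x,t)\in\Z^2$, consider the trajectory driven by $B^R$ with tilt $\mu+\delta$ that starts from $x+1$ at time $t$. Call $(x,t)$ \emph{good} if this trajectory stays within $T^2/3$ of $x$ during $[t,t+T]$ and is at least $x+\ell-1$ at time $t+T$. By Lemma~\ref{comp}, estimate \eqref{trunc} and Gaussian concentration, a point is bad with probability at most $2T^{-60}$.

Consider the points
\[
(x_{ij},t_{ij})=\big(i(\ell-4)+jT^2,\ iT+jT^8\big),\qquad0\le i\le T^{10},\quad0\le j\le13 .
\]
If $i_0\le\dots\le i_{13}<T^{10}$, the states of the $14$ points with indices $(i_j,j)$ depend on disjoint parts of $\omega$ and of the increments of $W$. So the probability that some such sequence consists of bad points is at most $(2T^{-50})^{14}$. In addition, outside an event of negligible probability, $B$ and $B^R$ are $\delta/(2K)$-close on $[0,T']$, and by Step~1 the trajectory from each point $(x_{ij}+2,t_{ij})$ advances by at least $T^2$ in time $T^8$. The total exceptional probability is less than $(T')^{-60}$.

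Off the exceptional event, move from the index $(0,0)$ as follows. Increase $i$ by one if $i<T^{10}$ and the current point is good, and otherwise increase $j$ by one. This path reaches $(T^{10},13)$. By Lemma~\ref{comp} and monotonicity, the inequality $\varphi^{\mu+2\delta}_{0,t_{ij}}(2)\ge x_{ij}+2$ is preserved along it. By stationarity of $f$, this proves $\mathcal H(T',\ell',\mu+2\delta)$.

\emph{Step 3: conclusion.} By Step~1, $\mathcal H(\ell_0^4,\ell_0,\mu_0)$ holds for large $\ell_0$. Iterate Step~2. If $\ell_0$ is large, the tilts stay below $\la'$. We obtain $\mathcal H(T_k,\ell_k,\la')$ for all $k$, where $T_k^{11}\le T_{k+1}\le2T_k^{11}$ and $\ell_k/T_k$ decreases to some $V>0$. By the Borel--Cantelli lemma, almost surely for all large $k$,
\[
\varphi^{\la'}_{s,s+T_k}(x)\ge x+\ell_k\quad\text{for all integers }|x|\le T_k^{23},\ 0\le s\le T_k^{23}.
\]
Let $T_k^2\le t\le T_{k+1}^2$. The drift is bounded and $\max_{[0,t]}|B|=o(t)$, so $\max_{[0,t]}|Y|\le Ct$ for large $t$. Any interval $[s,s']\subset[0,t]$ splits into consecutive intervals of length $T_k$ with integer ends and two remainders of length at most $T_k=o(t)$. The remainders contribute $o(t)$ to $Y_{s'}-Y_s$. On the other intervals we apply the last display successively, starting from the integer part of the position. This proves \eqref{ball}.
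\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Put $\la_c=\inf\{\la:\kappa_+(\la)>0\}\in[-\infty,\infty]$. For $\la>\la_c$, Propositions~\ref{notraps} and~\ref{linear} give \eqref{ball}. For $\la<\la_c$, choose $\delta>0$ with $\la+3\delta<\la_c$. Proposition~\ref{direction} at the point $\la+2\delta$ gives $\kappa_-(\la+\delta)>0$. The mirror versions of Propositions~\ref{notraps} and~\ref{linear} then give \eqref{ball} for $-Y$. Finally, $|\la_c|\le K$, because for $|\la|>K$ the drift has the sign of $\la$ and is separated from zero.
\end{proof}

\section{Drift parameter estimation}\label{sec:est}

Consider equation \eqref{model} with non-random $X_0$ and a pathwise integral, under the following assumption.
\begin{enumerate}[(A)]\setcounter{enumi}{2}
\item The functions $b$, $1/b$ and $b'$ are bounded, and $b'$ is locally H\"older of order greater than $1/H-1$. Further, $a=b\cdot(\la+f\circ U)$, where $U(x)=\int_0^xdy/b(y)$, and $f$ is independent of $B$ and satisfies (A) and (B).
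\end{enumerate}
For $b=1$ this means $a=\la+f$. The equation has a unique solution \cite{NR}. The statistician knows the coefficients $a$ and $b$, and $a$ may change sign infinitely often.

As in \cite{MRSS}, let $T=2^n$ and $\Delta=2^{-n}$, where $n$ now indexes the experiment. The process is observed at the times $t_k=k\Delta\le T$. The estimators of \cite{MRSS} are
\[
\hat\theta_n^{(i)}=\frac{\sum_{k=1}^{4^n-1}w_i(t_k/T)\,(X_{t_k}-X_{t_{k-1}})/b(X_{t_{k-1}})}{\Delta\sum_{k=1}^{4^n-1}w_i(t_k/T)\,a(X_{t_{k-1}})/b(X_{t_{k-1}})},\qquad
w_1(x)=(x(1-x))^{1/2-H},\quad w_2=1 .
\]

\begin{theorem}\label{stat}
Let $H\in(1/2,1)$ and $\theta\ne0$, and let (C) hold. There is a non-random $\la_*\in[-K,K]$, depending only on $\theta$, $H$ and the law of $f$, such that for every $\la\ne\la_*$, almost surely,
\[
\hat\theta_n^{(i)}-\theta=O\big(\sqrt n\,2^{-(1-H)n}+n\,2^{-(2H-1)n}\big),\qquad i=1,2.
\]
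\end{theorem}
\begin{proof}
Write $w=w_i$, $w^k=w(t_k/T)$ and $g=\la+f$. By the chain rule, $Y=U(X)$ solves $dY=\theta g(Y)dt+dB$. Let $\theta\la_*$ be the critical tilt of the field $\theta f$. Then $|\la_*|\le K$, as in the proof of Theorem~\ref{main}. By symmetry we may assume that $Y$ satisfies \eqref{ball}.

By the Borel--Cantelli lemma, the oscillations of $B$, and hence of $Y$, on the intervals $[t_{k-1},t_k]$ are $O(\sqrt n\Delta^H)$ uniformly in $k$. The function $U^{-1}$ has a Lipschitz derivative, so
\[
(X_{t_k}-X_{t_{k-1}})/b(X_{t_{k-1}})=\theta\Delta g(Y_{t_{k-1}})+B_{t_k}-B_{t_{k-1}}+O(n\Delta^{2H}).
\]
The Riemann sums $4^{-n}\sum_kw^k$ and $4^{-n}\sum_k(w^k)^2$ are bounded. Hence
\[
\hat\theta_n^{(i)}-\theta=\frac{E_n+O(n\Delta^{2H-1})}{A_n},\qquad
E_n=\frac1T\sum_kw^k(B_{t_k}-B_{t_{k-1}}),\qquad A_n=\frac\Delta T\sum_kw^kg(Y_{t_{k-1}}).
\]
By Young's inequality, $\E(\int_0^Th\,dB)^2\le CT^{2H-1}\int_0^Th^2$ for deterministic $h$. So the Gaussian variable $E_n$ has variance at most $CT^{2H-2}$, and $E_n=O(\sqrt n\,T^{H-1})$ almost surely.

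It remains to separate $A_n$ from zero. Let $\bar w\ge0$ be a step function with $\|w-\bar w\|_{L^1(0,1)}\le\eps$. The step functions with values $w^k$ converge to $w$ in $L^1(0,1)$, and $g$ is bounded and Lipschitz. Therefore, by \eqref{ball},
\[
\theta A_n\ge\frac1T\int_0^T\bar w(t/T)\,d(Y_t-B_t)-C\eps-o(1)\ge V\int_0^1\bar w(x)\,dx-C\eps-o(1).
\]
Letting $\eps\to0$, we get $\liminf_n\theta A_n\ge V\int_0^1w(x)\,dx>0$.
\end{proof}

\section{Examples}\label{sec:ex}

We begin with periodic coefficients. If $a$ and $b$ have a common period, then $(a/b)\circ U^{-1}$ is periodic, and its period can be made equal to $1$ by the self-similarity of $B$. So Theorem~\ref{stat} applies to the family of drifts $a+\la b$. This includes the pair $a(x)=2\cos x+1$, $b(x)=2\sin x+3$, for which the simulations in \cite{MRSS} with $n=6$ gave poor estimates. For given $\theta\ne0$ and $H>1/2$, consistency can fail for at most one member of this family. The theorem does not locate that member, and it gives no quantitative lower bound on $V$.

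Next we show the role of $H$. Let the values $f(k)$, $k\in\Z$, be independent and uniform on $[-\gamma,\gamma]$, where $\gamma>0$ is arbitrary, and let $f$ be linear between integers. The law of $f$ is invariant under the mirror symmetry. So for $H>1/2$ we have $\la_c=0$, and $Y$ escapes at a linear rate for every $\la\ne0$, however large $\gamma$ is.

For $H=1/2$ and $\la>0$, the mean passage time from $0$ to $1$ in a given environment is
\[
2\int_0^1\int_{-\infty}^y\exp\Big(-2\int_x^y(f(z)+\la)\,dz\Big)dx\,dy .
\]
It is $\PP$-integrable exactly when $e^{-2(f(0)+\la)}$ has mean less than $1$. As in \cite{Solomon}, the speed therefore vanishes on the interval $|\la|\le\frac12\log\frac{\sinh2\gamma}{2\gamma}$. For $H<1/2$ it vanishes whenever the drift takes both signs.

\begin{proposition}
In the last example let $H<1/2$, $|\la|<\gamma$ and $Y_0=0$. Then, almost surely,
\[
\log(2+|Y_t|)=O\big((\log t)^{1/(2-2H)}\big),\qquad t\to\infty.
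\]
In particular, $Y$ grows more slowly than any power of $t$.
\end{proposition}
\begin{proof}
Fix $0<\eps<\gamma-|\la|$. By the Borel--Cantelli lemma, almost surely for all large integers $\ell$, the interval $[0,e^{C\ell}]$ contains a stretch of length $\ell$ on which $f+\la\le-\eps$. To pass it by time $T$, one needs $B_t-B_s\ge\ell+\eps(t-s)$ for some $0\le s<t\le T$. For $s$ and $t$ in given unit intervals that are $j$ apart, Gaussian concentration bounds the probability of this by $\exp(-c(\ell+j)^{2-2H})$. The total probability is thus at most $T\exp(-c'\ell^{2-2H})$. Take $T=\exp(c'\ell^{2-2H}/2)$. By the Borel--Cantelli lemma, $\max_{[0,T]}Y\le e^{C\ell}$ for all large $\ell$. The same argument applies to $-Y$.
\end{proof}

In this case the continuous-time version of $\hat\theta_n^{(2)}$ equals $Y_T/(Y_T-B_T)$. It tends to $0$ in probability, although $\theta=1$.

\end{document}
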